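\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\T}{\intercal}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Prescribing Regions of Attraction by Reparameterization\\ in Learning with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data react to a deployed model, repeated gradient descent can have several stable equilibria, and the initial model is usually said to decide which one is reached. We ask how much of this decision is made by the coordinates in which the model is written. In dimension at least three, we characterize, up to sets of arbitrarily small measure, the regions of attraction obtainable by a smooth change of coordinates with a given bound on its distortion. For the gradient flow of the performative risk, each nondegenerate minimizer has a neighborhood that it attracts in all coordinates. For repeated gradient descent with the squared or logistic loss, an arbitrarily weak generic response of the data removes every such constraint: any partition of the model space is, approximately, the partition into regions of attraction in some coordinates. Finally, we find the distortion needed to escape from a sublevel set of the risk when the response has strength $\eps$. It is $(2+o(1))/(\eps\Gamma_*)$, where $\Gamma_*$ measures the circulation of the performative perturbation along level sets.
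\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A deployed model often changes the population on which it will next be trained. A recommender shapes the tastes that it later measures, and a lender's scores affect who repays. Such loops can sustain several self-confirming outcomes, or echo chambers. Which one will a learner end up in?

We use the framework of \citet{Perdomo}. A model $x\in\R^n$ incurs loss $\ell(z,x)$ on the data point $z$, and deploying $x$ produces data with distribution $\cD(x)$. The decoupled risk and the performative risk are
\[
R(x,x')=\mathbb{E}_{Z\sim\cD(x')}[\ell(Z,x)],\qquad PR(x)=R(x,x).
\]
A learner who takes small gradient steps on the current data follows the repeated gradient descent (RGD) flow
\begin{equation}
\label{eq:rgd}
\dot x=-\nabla_1R(x,x)=-\nabla PR(x)+\nabla_2R(x,x).
\end{equation}
\citet{Dong} treat \eqref{eq:rgd} as a perturbation of the performative risk minimizing (PRM) flow $\dot x=-\nabla PR(x)$, and use sublevel sets of $PR$ to certify regions of attraction. They also introduce \emph{performative alignment}, a condition under which the perturbation $\nabla_2R$ never raises $PR$, and remark that it is a condition on how losses and distributions are parameterized by $x$.

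This remark suggests a question. Suppose that the learner stores the model as $w=\phi(x)$, for a diffeomorphism $\phi$, and takes gradient steps in $w$. The available models, their losses, the response of the population, and the equilibria all stay the same. \emph{What part of a region of attraction stays the same?}

Our results can be described informally as follows. Theorem~\ref{th:main} gives a complete answer, up to small measure, for $n\ge3$ and for every bound on the condition number of $D\phi$. A model can only be sent to an equilibrium along a path that keeps within a certain angle of the original flow, and we show that this is the only obstruction. Destinations can be chosen independently for different initial models, and one change of coordinates serves nearly all of them at once. Theorem~\ref{th:generic} shows that, without a bound on the condition number, even this obstruction is generically absent for RGD. The regions of attraction can then be prescribed at will. This is never so for a PRM flow with two nondegenerate minimizers, so the two flows differ in kind however small the perturbation is. Theorem~\ref{th:weak} reconciles this with perturbation theory by finding the distortion at which sublevel-set certificates fail, with the sharp constant.

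Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model} gives definitions and examples. Section~\ref{sec:preserve} identifies what a reparameterization must preserve, and Section~\ref{sec:rgd} shows that everything else can change. Section~\ref{sec:closing} concludes. The longer proofs and the calculations for the examples are in the appendices.

\section{BACKGROUND}
\label{sec:background}

In \citet{Perdomo} and \citet{Mendler}, the authors prove that retraining converges to a unique stable point when the response is weak relative to the curvature of the loss. \citet{Mofakhami} move the assumptions from parameters to predictions. More recently, \citet{Hardt} treats strong responses through regularization, \citet{Farina} obtain stability for mixtures of models, and \citet{Anagnostides} study the complexity of finding stable points. See \citet{Kehrenberg} for a survey. Closest to our setting is \citet{Dong}, where the authors give inner approximations of regions of attraction in fixed coordinates.

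It is well known that gradient trajectories depend on the parameterization \citep{Kristiadi}, and \citet{Amid} use this to emulate mirror descent. In \citet{Barta}, the authors show that a flow with a strict Lyapunov function is, away from equilibria, a gradient flow for some Riemannian metric. \citet{Shoji} compute the best condition number of such a metric at a point, and the constant in our Proposition~\ref{prop:linear} is the one they find. These results allow arbitrary metrics. A change of coordinates produces only flat ones, which is a real restriction \citep{Wensing}.

The idea that myopic improvements can lead almost anywhere when no potential exists goes back to \citet{Caratheodory}, and appears in consumer theory as Ville cycles \citep{Hurwicz}. Its nearest form to our question is in evolutionary biology. \citet{Leimar1,Leimar2} argues that a ``demon'' who chooses mutations can steer a population away from an equilibrium, and relates immunity from this to integrability of the selection gradient. These works concern one controlled trajectory. Our Theorem~\ref{th:generic} is a result of that kind, and its proof adapts the dead-end argument of \citet{Novikov} and the transversality argument of \citet{Lobry}.

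To our knowledge, Theorems~\ref{th:main} and~\ref{th:weak} are new, and Theorem~\ref{th:main} is new even for ordinary gradient flows. It steers nearly all initial conditions with one time-independent flat metric, at no cost in the pointwise constant. Its proof uses rank-one modifications of the kind familiar from convex integration \citep{Gromov}, and a funneling step similar in spirit to the shredding lemma of \citet{Abdenur}. The use of closed curves in Theorem~\ref{th:weak} is in the spirit of \citet{Sullivan}.

\section{REPARAMETERIZATIONS, FLOWS, AND PATHS}
\label{sec:model}

Throughout, smooth means $C^\infty$. Let $f$ be a smooth vector field on $\R^n$, such as the RGD field or the PRM field, and let $\Omega=\{f\neq0\}$. Fix distinct equilibria $x_1^*,\dots,x_m^*$ that are Lyapunov stable and locally attracting. Their \textbf{regions of attraction} $B_1,\dots,B_m$ are disjoint open sets.

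A \textbf{reparameterization} is a smooth diffeomorphism $\phi$ of $\R^n$. Its \textbf{distortion} is
\[
K(\phi)=\sup_x\cond D\phi(x),\qquad \cond G=\|G\|\,\|G^{-1}\|.
\]
By the chain rule, a learner working with $w=\phi(x)$ follows the field $\phi_\#f=(D\phi^{-\T}f)\circ\phi^{-1}$. The model that it deploys therefore obeys
\begin{equation}
\label{eq:repar}
\dot x=f^\phi(x):=\big(D\phi(x)^\T D\phi(x)\big)^{-1}f(x).
\end{equation}
We write $B_i^\phi$ for the set of initial models whose trajectory under \eqref{eq:repar} converges to $x_i^*$. Thus all regions are compared in the same space of models. Initial models are drawn from a probability measure $\nu$, which we assume has a density.

Let $\omega(\kappa)=2\kappa/(1+\kappa^2)$ and $\omega(\infty)=0$. This function is strictly decreasing on $[1,\infty]$. For $\kappa\in(1,\infty]$, a \textbf{$\kappa$-path} is a piecewise $C^1$ curve $\gamma$ on a compact interval such that
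\begin{equation}
\label{eq:path}
\langle f(\gamma),\dot\gamma\rangle>\omega(\kappa)\,|f(\gamma)|\,|\dot\gamma|
\end{equation}
for all one-sided derivatives. For the RGD field, an $\infty$-path is a motion that at each instant lowers the loss on the current data. The \textbf{accessible region} $U_i^\kappa$ consists of $x_i^*$ and the starting points of all $\kappa$-paths that end in $B_i$.

Since \eqref{eq:path} is strict, either endpoint of a $\kappa$-path can be moved slightly, by adding a small affine function of time. Hence $U_i^\kappa$ is open. It contains $B_i$, and it is the increasing union of the sets $U_i^{\kappa_0}$ over $1<\kappa_0<\kappa$. Finally, an \textbf{orthogonal hypersurface} is a nonempty smooth hypersurface in $\Omega$ to which $f$ is everywhere normal.

\subsection{EXAMPLES}

\subsubsection{Squared error loss with three Bernoulli outcomes}
\label{sec:bernoulli}

This is a three-dimensional variant of the scalar example in \citet{Dong}. Let $\ell(z,x)=\frac12|z-x|^2$ and $\sigma(t)=(1+e^{4-8t})^{-1}$. For $\eps\in[0,1]$, let $Z$ have independent Bernoulli coordinates with means $\sigma(x_1)$, $\frac12$, and $\frac12+\eps(\sigma(x_1)-\frac12)$. The first forecast is self-fulfilling, and it has a small effect on the third outcome. The RGD field is
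\begin{equation}
\label{eq:example}
f(x)=\Big(\sigma(x_1)-x_1,\ \ \tfrac12-x_2,\ \ \tfrac12-x_3+\eps\big(\sigma(x_1)-\tfrac12\big)\Big).
\end{equation}
There are two sinks and one saddle. For every $\eps$, the regions of attraction are the half-spaces $\{x_1<\frac12\}$ and $\{x_1>\frac12\}$, so $\eps$ appears to be irrelevant. We will see that a reparameterization can exchange the two regions, up to arbitrarily small Gaussian measure, if and only if $\eps>0$.

\subsubsection{A linear response}
\label{sec:linear}

Let $\ell(z,x)=\frac12|x|^2-\langle z,x\rangle$ and $\cD(x)=\mathcal N(\eps Gx,I)$ for a matrix $G$. Then $f(x)=-x+\eps Gx$. If $G$ is skew-symmetric, then $PR(x)=\frac12|x|^2$, and the alignment condition $|\nabla_2R|^2\le\langle-\nabla_1R,\nabla_2R\rangle$ holds everywhere. Every ball about the origin is then certified to be positively invariant. We will compute how much distortion this certificate tolerates.

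\section{ANALYSIS OF WHAT REPARAMETERIZATION PRESERVES}
\label{sec:preserve}

We begin with the PRM flow, for which sublevel-set certificates hold in all coordinates.

\begin{proposition}[Gradient flows have invariant cores]
\label{prop:core}
Let $f=-\nabla V$, and let $S$ be a compact connected component of a sublevel set of $V$ whose only critical point is $x_i^*$. Then $S\subseteq B_i^\phi$ for every $\phi$.
\end{proposition}

\begin{proof}
Along \eqref{eq:repar} we have $\dot V=-|D\phi^{-\T}\nabla V|^2$. Thus $S$ is positively invariant, and LaSalle's principle applies.
\end{proof}

For a general field, we first determine how far a reparameterization can turn the velocity at one point. Part (a) below is the Kantorovich inequality. Part (b) attains it along a rank-one segment of matrices, which is the form that we will need.

\begin{proposition}[Angles and distortion]
\label{prop:linear}
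Let $u,v\in\R^n$, with $u\ne0$ and $|v|=1$.
\begin{enumerate}
\item[(a)] If $G$ is invertible and $G^\T Gv$ is a positive multiple of $u$, then $\langle u,v\rangle/|u|\ge\omega(\cond G)$.
\item[(b)] Suppose that $\langle u,v\rangle>0$, and set
\[
b=\frac{u}{\langle u,v\rangle}-v,\qquad a=v+\frac{b}{1+\sqrt{1+|b|^2}},\qquad G_t=I+t\,ab^\T .
\]
Then $b\perp v$ and $G_1^\T G_1v=u/\langle u,v\rangle$. For $t\in[0,1]$, the matrix $G_t$ is invertible and $\omega(\cond G_t)\ge\langle u,v\rangle/|u|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $k=\cond G$, and scale $H=G^\T G$ to have spectrum in $[1,k^2]$. Then $(H-I)(k^2I-H)\succeq0$, so $(1+k^2)\langle Hv,v\rangle\ge|Hv|^2+k^2\ge2k|Hv|$.

(b) Clearly $b\perp v$, so $G_1v=v$ and $G_1^\T v=v+b$. The rest is trivial if $b=0$. Otherwise put $d=\sqrt{1+|b|^2}=|u|/\langle u,v\rangle$ and $d_t=1+t(d-1)$. On the plane with basis $v,b/|b|$, the matrix $G_t$ acts as $\left(\begin{smallmatrix}1&t|b|\\0&d_t\end{smallmatrix}\right)$, and it is the identity on the orthogonal complement. The block fixes $v$, so $1$ lies between its singular values. Hence
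\[
\frac{2}{\omega(\cond G_t)}=\cond G_t+\frac1{\cond G_t}=\frac{1+t^2|b|^2+d_t^2}{d_t}.
\]
The right side is convex in $t$. It equals $2$ at $t=0$ and $2d$ at $t=1$, so it is at most $2d$.
\end{proof}

\begin{proposition}[Outer bound on regions of attraction]
\label{prop:outer}
If $K(\phi)<\kappa$, then every nonconstant trajectory segment of $f^\phi$ is a $\kappa$-path, and $B_i^\phi\subseteq U_i^\kappa$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:linear}(a) with $G=D\phi$ and $u=f$. A trajectory converging to $x_i^*$ enters the open set $B_i$.
\end{proof}

The same proof applies to $\dot x=M(t,x)f(x)$, for any continuous positive definite preconditioner with condition number below $\kappa^2$.

\section{ANALYSIS OF THE REPARAMETERIZED RGD FLOW}
\label{sec:rgd}

The accessible regions generally overlap. Our main theorem says that the overlaps can be divided among the equilibria in any way.

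\begin{theorem}[Attainable regions of attraction]
\label{th:main}
Let $n\ge3$ and $\kappa\in(1,\infty]$, and let $A_1,\dots,A_m$ be disjoint Borel sets. The following are equivalent:
\begin{enumerate}
\item $\nu(A_i\setminus U_i^\kappa)=0$ for every $i$.
\item For every $\eta>0$, there is a reparameterization $\phi$ with $K(\phi)<\kappa$ and $\sum_i\nu(A_i\setminus B_i^\phi)<\eta$.
\end{enumerate}
When these hold, $\phi$ can be chosen so that $\sup|\phi-\id|<\eta$, and so that $\phi=\id$ outside a compact subset of $\Omega$ of volume less than $\eta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The map $\phi$ is the identity near every equilibrium, so no local stability test can detect it. By the remark after Proposition~\ref{prop:outer}, general preconditioners can achieve no more than changes of coordinates, in the sense of the theorem. The theorem is false for $n=2$; see Appendix~\ref{app:examples}.

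Next we determine the accessible regions when the distortion is unrestricted. Call the loss \textbf{rich} if there are data points $z_0,\dots,z_n$ such that the functions $\ell(z_k,\cdot)$ are smooth and have affinely independent gradients at every $x$. The squared loss is rich: take the vertices of a simplex. So is the logistic loss: take label $1$ and features at the vertices of a simplex with the origin in its interior. The gradients are then negative multiples of these vertices, so the coefficients of any nontrivial linear relation among them have one sign and cannot sum to zero.

Let $\Delta$ be the open simplex of positive probability vectors on $\{0,\dots,n\}$. For a smooth map $p:\R^n\to\Delta$, consider a population in which a fraction $\eps$ responds according to $p$:
\begin{equation}
\label{eq:mix}
\cD_p(x)=(1-\eps)\cD(x)+\eps\sum_{k=0}^np_k(x)\,\delta_{z_k}.
\end{equation}

\begin{theorem}[Barriers are exceptional]
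\label{th:generic}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Suppose that the zeros of $f$ are isolated. For each $i$, either $U_i^\infty\supseteq\Omega$, or $\Omega\cap\partial U_i^\infty$ is an orthogonal hypersurface.
\item[(b)] Let the loss be rich, let $\cD$ have a smooth RGD field, and fix $\eps\in(0,1]$. For a residual, hence dense, set of $p$ in the Whitney $C^\infty$ topology, the RGD field of $\cD_p$ has isolated zeros and no orthogonal hypersurface.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $U=U_i^\infty$ and $\Sigma=\Omega\cap\partial U$. The set $\Omega$ is connected and meets $U$, so $\Sigma\neq\emptyset$ unless $\Omega\subseteq U$. If an $\infty$-path ends in $\overline U$, then it starts in $U$, as we see by moving its endpoint into $U$. Since $U$ is open, no $\infty$-path joins two points of $\Sigma$.

Fix $\bar x\in\Sigma$, let $e=f(\bar x)/|f(\bar x)|$, and write nearby points as $\bar x+y+se$ with $y\perp e$. Short segments in direction $e$ near $\bar x$ are $\infty$-paths. So $\bar x-\lambda e\in U$ and $\bar x+\lambda e\notin\overline U$ for small $\lambda>0$. For small $y$, the segment $|s|\le\lambda$ therefore meets $\Sigma$ in exactly one point, $s=h(y)$. The function $h$ is bounded and has a closed graph, so it is continuous.

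For $x\in\Sigma$ we have $\langle f(x),x'-x\rangle=o(|x'-x|)$ as $x'\to x$ in $\Sigma$. Otherwise some chord of $\Sigma$, suitably oriented, would be an $\infty$-path. Thus $h$ is differentiable, and $\nabla h=-f_\perp/\langle f,e\rangle$ on its graph, where $f_\perp$ is the component of $f$ orthogonal to $e$. This identity shows inductively that $h$ is smooth, and it says that $f$ is normal to $\Sigma$.

(b) Let $\Sigma$ be an orthogonal hypersurface of a field $f$, and let $\alpha=\sum_jf_j\,dx_j$. Both $\alpha$ and $d\alpha$ pull back to zero on $\Sigma$. Since $\Sigma$ has codimension one, $\alpha\wedge d\alpha$ vanishes at its points. So for distinct $j,k,l$, the function
\begin{equation}
\label{eq:tau}
\tau=f_j(\partial_kf_l-\partial_lf_k)+f_k(\partial_lf_j-\partial_jf_l)+f_l(\partial_jf_k-\partial_kf_j)
\end{equation}
vanishes on $\Sigma$. The field $X=f_j\partial_k-f_k\partial_j$ is tangent to $\Sigma$, so $X^r\tau=0$ on $\Sigma$ for $r=0,\dots,n$.

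Now $X^r\tau$ equals $f_j^{r+1}\partial_k^{r+1}f_l$ plus a polynomial in the other jet coordinates of order at most $r+1$. Where $f_j\neq0$, these $n+1$ equations are triangular, and they define a submanifold of codimension $n+1$ in the space of $(n+1)$-jets. At each point of $\Sigma$, the jet of $f$ lies in one of these finitely many submanifolds.

The RGD field of $\cD_p$ is $-(1-\eps)\nabla_1R(x,x)-\eps\sum_kp_k(x)\nabla_x\ell(z_k,x)$. By richness, the map from $(x,p(x))$ to $(x,f(x))$ is a fiber-preserving diffeomorphism onto an open set, and so is the induced map of jets. We now use Thom's theorem \citep[Chapter 3]{Hirsch}: the maps whose jet extensions are transverse to a given submanifold of jet space form a residual set. Transversality to submanifolds of codimension $n+1$ means avoiding them, and transversality to $\{f=0\}$ makes the zeros isolated.
\end{proof}

\begin{corollary}[Arbitrary regions of attraction]
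\label{cor:any}
Let $n\ge3$, and suppose that $f$ has isolated zeros and no orthogonal hypersurface, as holds for generic $p$ in \eqref{eq:mix}. For every Borel partition $A_1,\dots,A_m$ of $\R^n$ and every $\eta>0$, there is a reparameterization $\phi$ with
\[
\sum_i\nu(A_i\,\triangle\,B_i^\phi)<\eta .
\]
It can be taken uniformly $\eta$-close to the identity, and equal to the identity near all equilibria.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{th:generic}(a) and~\ref{th:main} with $\kappa=\infty$ and accuracy $\eta/2$. The $B_i^\phi$ are disjoint, so $\sum_i\nu(B_i^\phi\setminus A_i)\le\sum_i\nu(A_i\setminus B_i^\phi)$.
\end{proof}

In particular, the stable equilibrium with the worst performative risk can be made to attract all but an $\eta$ fraction of initial models. So can the best.

\subsection{The distortion needed under a weak response}

Proposition~\ref{prop:core} applies when the data do not respond, and Corollary~\ref{cor:any} applies for arbitrarily weak responses. To describe the transition, consider
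\[
f_\eps=-\nabla V+\eps g,
\]
with $V$ and $g$ smooth. This is the RGD field of $(1-\eps)\cD_0+\eps\cD(x)$ when $V$ is the risk under a fixed distribution $\cD_0$ and $g(x)=\nabla_2R(x,x)+\nabla(V-PR)(x)$. Up to a gradient, $g$ is then the performative perturbation of the responding group.

A \textbf{leaf} is a connected component of a level set of $V$ in $\Omega_0=\{\nabla V\ne0\}$. The \textbf{circulation ratio} of a leaf $\Sigma$ is
\[
\Gamma(\Sigma)=\sup_\xi\ \frac{\oint\langle g(\xi),\dot\xi\rangle\,dt}{\oint|\nabla V(\xi)|\,|\dot\xi|\,dt},
\]
where $\xi$ ranges over nonconstant closed piecewise $C^1$ curves in $\Sigma$. It is nonnegative, and adding a gradient to $g$ does not change it.

\begin{theorem}[Sharp distortion threshold]
\label{th:weak}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Let $x^*$ be a nondegenerate local minimizer of $V$, and let $S_c$ be the component of $\{V\le c\}$ containing it. Let $V(x^*)<c_0<c_1$, and suppose that $S_{c_1}$ is compact and contains no other critical point. Let $\kappa_\eps\in[1,\infty]$ be the infimum of $K(\phi)$ over all $\phi$ for which some trajectory of $f_\eps^\phi$ starts in $S_{c_0}$ and leaves $S_{c_1}$. Then
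\[
\lim_{\eps\downarrow0}\eps\,\kappa_\eps=\frac{2}{\Gamma_*},\qquad \Gamma_*=\inf_{c_0\le c\le c_1}\Gamma(\partial S_c),
\]
where $2/0=\infty$.
\item[(b)] Suppose that the critical points of $V$ are isolated and that every leaf has positive circulation ratio. Let the $x_i^*$ be the sinks of $f_\eps$ that continue $m$ given nondegenerate minimizers of $V$. For every Borel partition $A_1,\dots,A_m$ of $\R^n$ and every $\eta>0$, there is a constant $C$ such that, for all small $\eps>0$, some $\phi$ with $K(\phi)\le C/\eps$ satisfies $\sum_i\nu(A_i\triangle B_i^\phi)<\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

The certificates of \citet{Dong} use the size of the perturbation, or its component along the gradient of the risk. Robustness to a change of coordinates is governed by a different quantity, the circulation \emph{along} level sets. A single level set with little circulation confines everything inside it.

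\section{CLOSING REMARKS}
\label{sec:closing}

We characterized the regions of attraction that reparameterization can produce in dimension at least three. The PRM flow keeps a core of each region in all coordinates. The RGD flow generically keeps nothing, and for a weak response the distortion needed to break a sublevel-set certificate is determined by a circulation ratio.

The results concern noiseless gradient flows. They do not concern exact repeated minimization, which does not depend on coordinates. Our reparameterizations are built from knowledge of $f$ and have large second derivatives, so a discrete method would need small steps to follow them. We do not claim that common parameterizations behave in this way. Determining what is attainable under a bound on second derivatives remains open.

\appendix

\section{PROOF OF THEOREM~\ref{th:main}}
\label{app:main}

The implication (2)$\Rightarrow$(1) follows from Proposition~\ref{prop:outer}. For the converse, we collect most of the mass in finitely many funnels, at almost no cost in distortion. We then lead the outlet of each funnel along an arc to its destination.

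Two elementary facts will be used. First, a smooth map of $\R^n$ with everywhere invertible derivative that equals the identity outside a compact set is a diffeomorphism. Indeed, it is a proper local diffeomorphism, hence a covering of a simply connected space. Second, for each $\delta\in(0,1)$ there is a smooth function $\zeta_\delta$, supported in $[-\delta,\delta]$, with
\[
\zeta_\delta(0)=0,\qquad\zeta_\delta'(0)=1,\qquad|\zeta_\delta|\le\delta,\qquad-\delta\le\zeta_\delta'\le1 .
\]
One takes an odd function that rises on a very short interval and returns slowly to zero.

\begin{lemma}[General position]
\label{lem:position}
Let $n\ge3$. Consider finitely many $\kappa$-paths that are smooth near their endpoints, with all endpoints distinct. They can be uniformly approximated by pairwise disjoint, smooth, embedded $\kappa$-paths that agree with them near the endpoints.
\end{lemma}

\begin{proof}
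Condition \eqref{eq:path} is open in $(\gamma,\dot\gamma)$ and convex in $\dot\gamma$. So mollifying away from the ends gives smooth $\kappa$-paths. Together they form an immersion of a compact $1$-manifold that is an embedding near the boundary. Since $n\ge3$, Whitney's general position theorem \citep[Chapter 2]{Hirsch} gives a $C^1$-close embedding that agrees with it near the boundary.
\end{proof}

\begin{lemma}[Steering]
\label{lem:steer}
Let $\kappa<\infty$, and let $\Lambda$ be a finite disjoint union of smooth embedded $\kappa$-paths. Let $\theta$ be a reparameterization with $K(\theta)\le k$. Suppose that $f^\theta$ is positively tangent to $\Lambda$ outside a compact set $\Lambda_0\subset\Lambda$ containing no endpoint. Then for every neighborhood $W$ of $\Lambda_0$ there is a reparameterization $\phi$ such that:
\begin{enumerate}
\item[(i)] each path is, up to a time change, a trajectory of $f^\phi$;
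\item[(ii)] $K(\phi)<k^2\kappa$;
\item[(iii)] $\phi=\theta$ outside a compact subset of $W$, and $\sup|\phi-\theta|$ is as small as we wish.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\theta=\id$ and $k=1$. Apply Proposition~\ref{prop:linear}(b) along $\Lambda$, with $u=f$ and $v$ the unit tangent. This gives smooth fields $a$ and $b$ on $\Lambda$, where $b$ is normal to $\Lambda$ and vanishes off $\Lambda_0$. The matrices $I+t\,ab^\T$ with $t\in[0,1]$ form a compact set of invertible matrices with condition numbers below $\kappa$.

Near $\Lambda_0$, let $\pi$ be the nearest-point projection onto $\Lambda$, and set $h(x)=\langle b(\pi x),x-\pi x\rangle$. On $\Lambda$ we have $h=0$ and $\nabla h=b$. Take a cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $\Lambda_0$, and compactly supported in a thin neighborhood of $\Lambda_0$ inside $W$. Define
\[
\phi=\id+\chi\,\zeta_\delta(h)\,(a\circ\pi).
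\]
For fixed $\chi$,
\[
D\phi=I+\chi\,\zeta_\delta'(h)\,(a\circ\pi)\nabla h^\T+O(\delta),\qquad\chi\,\zeta_\delta'(h)\in[-\delta,1].
\]
Choose first the neighborhood thin and then $\delta$ small. Then $D\phi$ stays as close as we wish to the compact set above, so $\phi$ is a diffeomorphism with $K(\phi)<\kappa$. On $\Lambda$ we have $D\phi=I+ab^\T$ exactly, so $f^\phi$ is a positive multiple of $v$ there.

For general $\theta$, let $G=I+ab^\T$ and $P=D\theta$ at a point of $\Lambda$. The matrix $\tilde G=GP^{-1}$ has condition number below $k\kappa$, and $\tilde G^\T\tilde G\,Pv$ is a positive multiple of $P^{-\T}f$. By Proposition~\ref{prop:linear}(a), $\theta(\Lambda)$ consists of $k\kappa$-paths of $\theta_\#f$. This field is positively tangent to $\theta(\Lambda)$ outside $\theta(\Lambda_0)$. Apply the first case to these paths and $\theta(W)$ to obtain $\tilde\phi$, and set $\phi=\tilde\phi\circ\theta$.
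\end{proof}

Given a point $q$ and a unit vector $e$, write $x=q-se+y$ with $y\perp e$. Fix $\beta\in(0,1/100]$. Call a cone
\[
C=\{0\le s\le L,\ |y|\le\beta s\}\subset\Omega
\]
\textbf{adapted} if $\hat f=f/|f|$ satisfies $|\hat f-e|<\beta$ on $C$.

\begin{lemma}[Funnels]
\label{lem:funnel}
Let $C$ be adapted, let $N\subset\Omega$ be an open neighborhood of $C$ on which $|\hat f-e|<\beta$, and let $\eta'>0$. There are reparameterizations $\theta_\rho$, defined for all small $\rho>0$, with the following properties.
\begin{enumerate}
\item[(i)] $\|D\theta_\rho-I\|\le5\beta$ and $\sup|\theta_\rho-\id|<\eta'$. Also, $\theta_\rho=\id$ outside a compact subset of $N\cap\{s>0\}$ of volume less than $\eta'$.
\item[(ii)] If $\rho\le\rho_0$, then $\theta_\rho=\theta_{\rho_0}$ outside $\{|x-q|\le3\rho_0,\ 0<s<2\rho_0\}$.
\item[(iii)] On $N$, the coordinate $s$ strictly decreases along $f^{\theta_\rho}$. A trajectory starting in $C$ stays in $C$ while $s\ge2\rho$. It then stays within $3\rho$ of $q$ until it reaches $\{s=0\}$, which it does in finite time.
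\end{enumerate}
\end{lemma}

\begin{proof}
Choose $L'>L$ such that the cone extended to length $L'$ still lies in $N$. Let $\chi_\rho(s)=\chi_0(s/\rho)\chi_1(s)$, where $\chi_0,\chi_1$ are fixed smooth functions with values in $[0,1]$. We take $\chi_0=0$ on $(-\infty,1]$, $\chi_0=1$ on $[2,\infty)$, $\chi_1=1$ on $(-\infty,L]$, and $\chi_1=0$ on $[L',\infty)$. The derivative $(s\chi_\rho)'$ is bounded uniformly in $\rho$. For $\delta<\beta/2$, define
\[
\theta_\rho(x)=x+u(x)e,\qquad u=4\beta\,s\,\chi_\rho(s)\,\zeta_\delta\big(|y|/s-\beta\big),
\]
with $u=0$ for $s\le0$. The support of $u$ avoids the axis $y=0$, so $u$ is smooth, and
\[
\nabla u=4\beta\Big[\chi_\rho\,\zeta_\delta'\cdot\Big(\frac y{|y|}+\frac{|y|}{s}e\Big)-(s\chi_\rho)'\,\zeta_\delta\,e\Big].
\]
Thus (i) holds for a small $\delta$ that does not depend on $\rho$. Property (ii) is immediate from the definition.

Let $M=(D\theta_\rho^\T D\theta_\rho)^{-1}$. By (i), $\|M-I\|<0.11$, so $|M\hat f-e|<1/2$ on $N$. Hence trajectories in $N$ satisfy
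\begin{equation}
\label{eq:forward}
\dot s\le-|f|/2,\qquad|\dot y|\le|\dot s|.
\end{equation}
On the wall $\{|y|=\beta s,\ 2\rho\le s\le L\}$, an outward normal is $v=y/|y|+\beta e$, and $D\theta_\rho=I+4\beta\,ev^\T$. There $D\theta_\rho^{-\T}=I-4\beta\,ve^\T/(1+4\beta^2)$, which gives
\[
(1+4\beta^2)\,\langle v,M\hat f\rangle=\langle v,\hat f\rangle-\frac{4\beta(1+\beta^2)}{1+4\beta^2}\langle e,\hat f\rangle<2\beta-3\beta<0 .
\]
So a trajectory cannot leave $C$ while $s\ge2\rho$. Afterwards, \eqref{eq:forward} gives $|y|\le2\beta\rho+2\rho$ until $s=0$, so $|x-q|<3\rho$. For small $\rho$ the closed ball of this radius lies in $N$, and (iii) follows.
\end{proof}

We now assume (1) and construct $\phi$. The order of the choices matters: the outlet size $\rho$ is chosen last.

\paragraph{Step 1: covering by cones.}
Choose compact sets $F_i\subseteq A_i\cap U_i^\kappa\cap\Omega$ with $\sum_i\nu(A_i\setminus F_i)<\eta/3$. By compactness there is $\kappa_0\in(1,\kappa)$ with $F_i\subset U_i^{\kappa_0}$ for all $i$. Fix $\beta$ so small that $k=(1+5\beta)/(1-5\beta)$ satisfies $k^2\kappa_0<\kappa$. Take disjoint bounded open sets $O_i\supseteq F_i$ with $\overline{O_i}\subset U_i^{\kappa_0}\cap\Omega$.

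Every point of $O_i$ is the apex of arbitrarily small adapted cones in $O_i$, and all these cones are similar. By Vitali's covering theorem, countably many disjoint ones cover almost all of $O_i$. Since $\nu$ has a density, finitely many disjoint adapted cones $C_1,\dots,C_J$ cover all of $\bigcup_iF_i$ except for measure less than $\eta/3$. Say that $C_j\subset O_{i(j)}$, with apex $q_j$ and axial coordinate $s_j$.

Choose disjoint neighborhoods $N_j\subset O_{i(j)}$ as in Lemma~\ref{lem:funnel}, and apply that lemma in each with $\eta'=\eta/(2J)$. Write $\theta_\rho$ for the combined map. Then $K(\theta_\rho)\le k$.

\paragraph{Step 2: choosing the arcs.}
From $q_j$, follow $f$ for a short time inside $N_j$, and then follow a $\kappa_0$-path into $B_{i(j)}$. By moving the endpoints slightly, we can put them on distinct trajectories of $f$. By Lyapunov stability, each $x_i^*$ has a compact positively invariant neighborhood $P_i\subset B_i$ that misses these paths and all the sets $\overline{O_{i'}}$. Extend the $j$th path along $f$ until it first meets $P_{i(j)}$.

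The paths now have distinct endpoints, and they meet $P=\bigcup_iP_i$ only at their final points. By Lemma~\ref{lem:position}, we may assume in addition that they are disjoint, smooth, and embedded. Call them $\gamma_j$, and call their union $\Lambda$. Each $\gamma_j$ begins with a piece of a trajectory of $f$ in $N_j$, on which $s_j<0$ except at $q_j$. It ends with a piece of a trajectory outside all the $\overline{O_i}$. Near these pieces, every $\theta_\rho$ is the identity. Take the pieces to be half-open, and let $\Lambda_0$ be the compact set that remains when they are removed from $\Lambda$.

Fix $\rho_0$ so small that each ball $Q_j=\{|x-q_j|\le3\rho_0\}$ lies in $N_j$ and meets $\Lambda$ only in the initial piece of $\gamma_j$. Let $H_j=Q_j\cap\{s_j\ge0\}$.

\paragraph{Step 3: steering without disturbing the funnels.}
For $x\in C_j$, let $\mathcal T(x)$ be its trajectory under $f^{\theta_{\rho_0}}$ up to the first time that $s_j\le2\rho_0$. The points $x$ for which $\mathcal T(x)$ meets $\Lambda_0$ lie on backward trajectories of points of $\Lambda$. These form a smooth image of a two-dimensional manifold, which is a null set because $n\ge3$. By \eqref{eq:forward}, the function $x\mapsto\dist(\mathcal T(x),\Lambda_0)$ is continuous. So for small $r>0$, the set
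\[
E=\Big\{x\in\textstyle\bigcup_jC_j:\ \dist(\mathcal T(x),\Lambda_0)\le r\Big\}
\]
has $\nu(E)<\eta/3$. Let $W$ be the open $r$-neighborhood of $\Lambda_0$. Decrease $r$ until $\overline W$ lies in $\Omega$, has volume less than $\eta/2$, and misses $P$ and all the $Q_j$.

Apply Lemma~\ref{lem:steer} to $\theta_{\rho_0}$, $\Lambda$, and $W$. It gives $\psi$ with $K(\psi)<k^2\kappa_0$ and $\sup|\psi-\theta_{\rho_0}|<\eta/2$. For $\rho\le\rho_0$, set
\[
\phi_\rho=\psi+\theta_\rho-\theta_{\rho_0}.
\]
This map equals $\theta_\rho$ outside $\overline W$, and it equals $\psi$ outside $\bigcup_jH_j$. These two open sets cover $\R^n$. So $\phi_\rho$ is a reparameterization with $K(\phi_\rho)<\kappa$. It is the identity near $P$, and it satisfies the bounds on displacement and support in the theorem.

\paragraph{Step 4: narrowing the outlets.}
The $f^\psi$-trajectory of $q_j$ runs along $\gamma_j$, continues in $P_{i(j)}$, and reaches the interior of $P_{i(j)}$ at some time $t_1$. At positive times it misses all the compact sets $H_l$.

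We claim that there is $r_1>0$ such that the following holds whenever $s_j(x')=0$ and $|x'-q_j|<r_1$: the $f^\psi$-trajectory of $x'$ reaches $P_{i(j)}$ and misses all $H_l$ at positive times. On a short fixed interval $(0,t_0]$, it misses them because it stays in $Q_j$ and $s_j$ decreases. On $[t_0,t_1]$, the claim follows from continuous dependence on the initial condition, and afterwards the trajectory stays in $P_{i(j)}$. Such a trajectory is also a trajectory of $f^{\phi_\rho}$, for every $\rho\le\rho_0$. Hence $x'\in B_{i(j)}^{\phi_\rho}$.

Now choose $\rho\le\rho_0$ with $3\rho<r_1$, and let $x\in C_j\setminus E$. By Lemma~\ref{lem:funnel}(ii) and (iii), the $f^{\theta_\rho}$-trajectory of $x$ follows $\mathcal T(x)$, and then stays in $Q_j$ until it arrives at such a point $x'$. Up to that time it avoids $\overline W$, so it is a trajectory of $f^{\phi_\rho}$. Thus $C_j\setminus E\subseteq B_{i(j)}^{\phi_\rho}$. Adding the three losses of less than $\eta/3$ gives $\sum_i\nu(A_i\setminus B_i^{\phi_\rho})<\eta$. \qed

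\section{PROOF OF THEOREM~\ref{th:weak}}
\label{app:weak}

For $\lambda>0$ and small $\eps$, define $\kappa(\lambda,\eps)>1$ by $\omega(\kappa(\lambda,\eps))=\lambda\eps$. Then $\eps\,\kappa(\lambda,\eps)\to2/\lambda$. Call a curve \textbf{$\lambda$-admissible} if it is a $\kappa(\lambda,\eps)$-path of $f_\eps$, that is, if
\begin{equation}
\label{eq:adm}
-\frac{d}{dt}V(\gamma)+\eps\langle g(\gamma),\dot\gamma\rangle>\lambda\eps\,|f_\eps(\gamma)|\,|\dot\gamma| .
\end{equation}
Let $\Psi_r$ be the local flow of $Y=\nabla V/|\nabla V|^2$, so that $V\circ\Psi_r=V+r$. Near a compact part of a leaf $\Sigma$, we write curves as $\gamma=\Psi_r(\xi)$ with $\xi(t)\in\Sigma$. Then
\begin{equation}
\label{eq:split}
\dot\gamma=D\Psi_r\,\dot\xi+\dot r\,Y(\gamma),\qquad\frac{d}{dt}V(\gamma)=\dot r,
\end{equation}
and the two terms of $\dot\gamma$ are orthogonal.

\begin{lemma}[Climbing]
\label{lem:climb}
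Let $x$ lie on a leaf $\Sigma$ with $\Gamma(\Sigma)>\lambda>0$. Then $x$ has a neighborhood such that, for all small $\eps$, every ordered pair of its points is joined by a $\lambda$-admissible curve.
\end{lemma}

\begin{proof}
Choose $\lambda'>\lambda$ and a unit-speed piecewise $C^1$ loop in $\Sigma$ with
\[
I_0=\oint\big(\langle g(\xi),\dot\xi\rangle-\lambda'|\nabla V(\xi)|\big)\,dt>0 .
\]
Unit speed can be arranged by approximating with a geodesic polygon. Fix a small closed disc $D\subset\Sigma$ about $x$. Fix a compact set $Q\subset\Sigma$ containing the loop, together with curves of uniformly bounded length from each point of $D$ to the base point of the loop.

Lift any unit-speed curve $\xi$ in $Q$ to $\gamma=\Psi_r(\xi)$ by solving
\[
\dot r=\eps\big(\langle g(\xi),\dot\xi\rangle-\lambda'|\nabla V(\xi)|\big).
\]
While $|r|\le\delta$, we have $\dot\gamma=\dot\xi+O(\delta+\eps)$. The left side of \eqref{eq:adm} is then $\eps(\lambda'|\nabla V(\xi)|+O(\delta+\eps))$, and the right side is $\eps(\lambda|\nabla V(\xi)|+O(\delta+\eps))$. The constants are uniform on $Q$. So we can fix $\delta$ such that these lifts are admissible for all small $\eps$. Decreasing $r$ with $\xi$ fixed is also admissible for small $\eps$.

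Consider $\Psi_{r'}(y')$ and $\Psi_{r''}(y'')$, with $y',y''\in D$ and $|r'|,|r''|<\delta/4$. Starting at the first point, lift a curve from $y'$ to the loop. Go around the loop until a lap ends with $r\ge\delta/2$; each lap raises $r$ by $\eps I_0$. Then lift a curve to $y''$, and decrease $r$ to $r''$. Within each lap and each connecting curve, $r$ varies by $O(\eps)$. So for small $\eps$ we have $|r|\le\delta$ throughout, and the last stage starts above $r''$.
\end{proof}

\begin{lemma}[Blocking]
\label{lem:block}
Let $\Sigma$ be a compact leaf with $\Gamma(\Sigma)<\lambda$. There are $\delta,C>0$ such that, for small $\eps$, the net increase of $V$ along any $\lambda$-admissible curve in the collar $\bigcup_{|r|\le\delta}\Psi_r(\Sigma)$ is at most $C\eps$.
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $\delta$, $\eps$, or the curve. By \eqref{eq:split}, $|\dot\xi|\le(1+O(\delta))|\dot\gamma|$ and $|\dot r|=O(|\dot\gamma|)$. With $h=\langle g,Y\rangle$, it follows that
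\[
\langle g(\gamma),\dot\gamma\rangle=\langle g(\xi),\dot\xi\rangle+\dot r\,h(\xi)+O(\delta)|\dot\gamma|
=\langle g(\xi),\dot\xi\rangle+\frac{d}{dt}\big(r\,h(\xi)\big)+O(\delta)|\dot\gamma| .
\]
Since $\Sigma$ is compact and connected, $\xi$ can be closed up by a curve of bounded length. Put $\mathcal L=\int|\nabla V(\gamma)||\dot\gamma|\,dt$. The definition of $\Gamma(\Sigma)$ then gives
\[
\int\langle g(\gamma),\dot\gamma\rangle\,dt\le\big(\Gamma(\Sigma)+C\delta\big)\mathcal L+C .
\]
On the collar, $|f_\eps|\ge(1-C\eps)|\nabla V|$. Integrating \eqref{eq:adm}, we find that the net increase of $V$ is at most
\[
\eps\big[\Gamma(\Sigma)+C\delta-\lambda(1-C\eps)\big]\mathcal L+C\eps .
\]
The bracket is negative for small $\delta$ and $\eps$.
\end{proof}

\paragraph{Part (a).}
By the Morse lemma and the flow $\Psi$, each $\partial S_c$ with $c_0\le c\le c_1$ is a sphere and a leaf. Their union is a compact connected shell.

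Let $\lambda>\Gamma_*$, and choose $c$ with $\Gamma(\partial S_c)<\lambda$. Take $\delta<(c_1-c_0)/2$ as in Lemma~\ref{lem:block}. One of the intervals $[c-\delta,c]$ and $[c,c+\delta]$ lies in $[c_0,c_1]$. A curve from $S_{c_0}$ to the outside of $S_{c_1}$ has a segment that crosses the corresponding part of the collar from bottom to top. When $C\eps<\delta$, this segment cannot be $\lambda$-admissible. By Proposition~\ref{prop:outer}, $\kappa_\eps\ge\kappa(\lambda,\eps)$. Hence $\liminf\eps\kappa_\eps\ge2/\lambda$.

If $\Gamma_*>0$, let $0<\lambda<\Gamma_*$, and cover the shell by finitely many open neighborhoods from Lemma~\ref{lem:climb}. By connectedness, for small $\eps$ there is a $\lambda$-admissible curve from the interior of $S_{c_0}$ to the outside of $S_{c_1}$. Attach short pieces of trajectories of $f_\eps$ at both ends, and apply Lemmas~\ref{lem:position} and~\ref{lem:steer} with $\theta=\id$. This gives $\kappa_\eps<\kappa(\lambda,\eps)$, so $\limsup\eps\kappa_\eps\le2/\lambda$. Letting $\lambda\to\Gamma_*$ in both bounds proves (a).

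\paragraph{Part (b).}
Near each of the $m$ minimizers, choose a point $y_i\in\Omega_0$ that is attracted to the corresponding sink of $f_\eps$ for all small $\eps$. This is possible because, for small $\eps$, the symmetric part of $Df_\eps$ is negative definite on a fixed ball about the minimizer. The open set $\Omega_0$ is connected and has full measure. So it contains a compact connected set $F$ with $\nu(F)>1-\eta/4$ and $y_1,\dots,y_m\in F$.

Cover $F$ by finitely many neighborhoods from Lemma~\ref{lem:climb}, and let $\lambda>0$ be the least of their parameters. For small $\eps$, every point of $F$ is joined to every $y_i$ by a $\lambda$-admissible curve. Thus $F\subseteq U_i^{\kappa(\lambda,\eps)}$ for all $i$. Apply Theorem~\ref{th:main} to the sets $A_i\cap F$ with accuracy $\eta/4$, and conclude as in Corollary~\ref{cor:any}. \qed

\section{THE EXAMPLES REVISITED}
\label{app:examples}

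\subsection{Exchanging two echo chambers}

Consider Section~\ref{sec:bernoulli}, with $\nu$ Gaussian. For the field \eqref{eq:example}, the function \eqref{eq:tau} with $(j,k,l)=(1,2,3)$ is
\[
\tau=\eps\,\sigma'(x_1)\big(x_2-\tfrac12\big).
\]
If $\eps>0$, an orthogonal surface would have to lie in the plane $x_2=\frac12$. But $f$ is tangent to that plane, so there is no such surface. Corollary~\ref{cor:any} applies, and the two half-spaces can be exchanged up to any error $\eta>0$. If $\eps=0$, then $f=-\nabla V$ for a function $V$, and Proposition~\ref{prop:core} forbids this for small $\eta$.

Here $g=(0,0,\sigma(x_1)-\frac12)$, so $\langle\operatorname{curl}g,\nabla V\rangle=-\sigma'(x_1)(x_2-\frac12)$. No leaf lies in the plane $x_2=\frac12$. By Stokes' theorem, every leaf therefore contains a small loop with positive circulation. For fixed small $\eta$, Theorem~\ref{th:weak}(b) gives an exchange with distortion $O(1/\eps)$. Any exchange must move some point out of a sublevel set around a sink, so Theorem~\ref{th:weak}(a) shows that this order is necessary.

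\subsection{The threshold for a linear response}

In Section~\ref{sec:linear}, we have $V=\frac12|x|^2$ and $g=Gx$. Let $G_a=(G-G^\T)/2$. The symmetric part of $G$ contributes no circulation. On a sphere about the origin, $\langle G_a\xi,\dot\xi\rangle\le\|G_a\||\xi||\dot\xi|$, with equality along a great circle in a plane of fastest rotation of $G_a$. Thus $\Gamma_*=\|G_a\|$. For $n\ge3$, $G_a\neq0$, and any $0<c_0<c_1$,
\[
\kappa_\eps=\frac{4+o(1)}{\eps\,\|G-G^\T\|}.
\]
Among responses with a given norm $\|G\|$, the skew-symmetric ones have the lowest threshold, even though they satisfy performative alignment everywhere.

\subsection{Failure in two dimensions}

Let $f=-\nabla V$ with $V=\frac12x_1^2+\frac14(x_2^2-1)^2$. Each level set above $\frac14$ is a closed curve. From any point on it, one can descend slowly while circling into either region of attraction. So $\{V>\frac14\}\subseteq U_1^\infty\cap U_2^\infty$.

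For every $\phi$, however, the origin is a hyperbolic saddle of $f^\phi$, and its stable manifold meets each of these curves in at most two points. The rest of the curve consists of at most two arcs, each in a single region $B_i^\phi$. Now assign the four quadrants of $\{1\le V\le2\}$ alternately to the two minimizers, and let $\nu$ be uniform on this set. On each level curve, at least one entire quadrant fails to reach its assigned minimizer. The error is therefore bounded below independently of $\phi$, although condition (1) of Theorem~\ref{th:main} holds.

\end{document}
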